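# Learning Without "Theory of Mind": The Price of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimbrough, Robalino and Robson (2017) study uniformly random two-stage games built from $N$ outcomes. A player who fits a preference ordering to his opponent learns to play from $O(N)$ examples, while one who learns game by game needs on the order of $N^4$. We ask how much of this gap can be closed by simply adding up evidence. A strategy has *order* $r$ if it acts on the sign of a sum of terms, each using the opponent's choices in at most $r$ examples. Order one includes case-based learning with any similarity function that does not depend on those choices. For each fixed $r$, a small enough error probability $\varepsilon$, and large $N$, we determine the number of examples needed up to a factor depending only on $r$. It is $N^2\log(1/\varepsilon)$ for $r=1$, and $N^{1+1/r}\varepsilon^{-(r-1)/(2r)}$ for $r\ge2$. Hence no fixed order learns to every accuracy from linearly many examples, although order one predicts each separate choice of the opponent at that rate. The order needed for a linear rate is $\log(1/\varepsilon)$, up to a factor $O(\log\log(1/\varepsilon))$.

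## 1. Introduction

A player has a *theory of preferences* if he explains an opponent's behavior by preferences that persist from one game to the next. Kimbrough, Robalino and Robson (2017), henceforth KRR, measure the value of this capacity by the number of examples needed to learn.

In their model Player 1 selects one of two subgames, and Player 2 then selects one of the two outcomes in it. The four outcomes are drawn at random from a set of size $N$. Before moving, Player 1 sees Player 2's choices in $M$ such games. A naive strategy, which recognizes only whole games, needs $M$ proportional to $N^4$. A *ToP* strategy, which recognizes subgames, needs $N^2$. A *ToP\** strategy, which fits a transitive ordering, needs $N$.

The naive strategy is a weak rival, since it cannot generalize at all. Many models of unsophisticated behavior do generalize. They let each experience count for or against an action according to its resemblance to the present situation, and they act on the total. This paper determines how far such a rule can improve on the rates $N^4$ and $N^2$.

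We give the rule much latitude. Its weights may depend in any way on Player 1's payoffs, on the game to be played, and on the whole list of games seen. The one restriction is that each term of the total uses Player 2's *choices* in at most $r$ examples. We call $r$ the order of the strategy. For instance, order two can detect that Player 2 once chose $x$ over $v$ and later chose $v$ over $w$.

It may seem that order one should suffice. Suppose Player 1 counts how often each outcome was chosen and subtracts how often it was rejected. Comparing two of these counts predicts a choice of Player 2, to any fixed accuracy, from $O(N)$ examples.

Playing well turns out to be harder than predicting. In one third of all games, a particular move is optimal exactly when *both* of Player 2's choices go a particular way. Our main result (Proposition 2) is that, at small error probabilities, this conjunction costs a strategy of order $r$ on the order of $N^{1+1/r}$ examples. This is the point at which a fixed fraction of pairs of outcomes become joined by chains of $r$ revealed choices. The bounds also match in their dependence on the error probability. Thus the *ToP* strategy is optimal, up to a constant, among all strategies of order one. Between it and *ToP\** lies the sequence of rates $N^{3/2}, N^{4/3},\dots$.

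A second result (Proposition 3) describes how the order must grow with the desired accuracy if the linear rate is to be kept. Here our bounds differ by a doubly logarithmic factor, which we have not been able to remove.

### 1.1. Related Literature

The setting is that of KRR, which simplifies the evolutionary model of Robalino and Robson (2016). The linear rate for *ToP\** rests on Kalai (2003). KRR's lower bounds apply to their three types of strategy, and leave open what other ways of generalizing can achieve.

Rules that add up evidence include the conditioning model of Rescorla and Wagner (1972) and the case-based rules of Gilboa and Schmeidler (1995, 2003). Related ideas appear in games in Jehiel (2005) and Steiner and Stewart (2008).

It is known that additive rules can imitate transitive inference. Wauthier, Jordan and Jojic (2013) analyze ranking by counts from linearly many random comparisons, and Lippl et al. (2024) analyze kernel models. Our Proposition 1 is of this kind and is included only for contrast. The closest precedent for our case $r=1$ is Lippl and Stachenfeld (2025). They show that kernel models with compositional representations are additive across components never seen together, and hence fail on certain tasks. Additivity is lost once $r\ge2$, and a different argument is then needed.

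The word "order" is taken from Minsky and Papert (1969), as is the insight that a conjunction of two predicates of order one may have unbounded order. O'Donnell and Servedio (2010) and Sherstov (2013) made this quantitative, and Bun and Juvekar (2026) give a strong analogue for arbitrary feature spaces. These results concern exact representation on every input. Our player is allowed to err, his inputs are statistically dependent, and he may tailor his weights to the graph of observed comparisons. That graph matters, since the conjunction becomes easy when the graph is dense enough. Our Claim 2 is a version, in measure, of the classical obstruction. The upper bound in Proposition 3 uses the construction of Beigel, Reingold and Spielman (1995), which derives from Newman (1964).

Finally, there is a literature on low-degree polynomials in statistics. Schramm and Wein (2022), for example, bound their mean squared error. Such bounds do not by themselves limit what the *sign* of a polynomial can do. Diakonikolas, Kane, Liu and Pittas (2025) obtain lower bounds for signs in Gaussian testing problems. Our contribution is a lower bound for signs of polynomials in the comparisons of a hidden ordering, with a strategy that matches it. The proof uses the standard fourth-moment method (see O'Donnell, 2014, Chapter 9).

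## 2. Theoretical Considerations

There is a set $Z$ of $N\ge4$ outcomes. Player 1 has a one-to-one utility function $u_1$, which he knows. Player 2 has a strict ordering $\succ$, which Player 1 does not know. A *game* is a 4-tuple of distinct outcomes. The first two form the left subgame and the last two the right subgame.

Games $g_1,\dots,g_M,g$ are drawn uniformly and independently, where $M\ge1$. Player 1 observes the *examples* $(g_m,\mu_m)$, where $\mu_m$ records Player 2's preferred outcome in each subgame of $g_m$. He then chooses a subgame of the *terminal game* $g$. He makes a *mistake* if this is not his subgame perfect choice.

Write the subgames of $g$ as $\{w,x\}$ and $\{y,z\}$, where $x$ is the best of the four outcomes for Player 1 and $u_1(y)>u_1(z)$. There are three cases, each of probability $1/3$.

| Type of game | Player 1's ranking, best first | $\{y,z\}$ is optimal |
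|---|---|---|
| dominant | $x,w,y,z$ | never |
| nested | $x,y,z,w$ | if and only if $w\succ x$ |
| interleaved | $x,y,w,z$ | if and only if $w\succ x$ and $y\succ z$ |

### 2.1. Strategies

The *context* is $I=(g_1,\dots,g_M,g,\xi)$. Here $\xi$ is a private randomization, independent of the games, whose law does not depend on $\succ$.

**DEFINITION 1:** *A strategy has order $r$ if it chooses left exactly when a score of the form*
$$S=\sum_{T\subseteq\{1,\dots,M\},\ |T|\le r}\varphi_T\big(I;(\mu_m)_{m\in T}\big)$$
*is positive. The real functions $\varphi_T$ are arbitrary, and may depend on $u_1$, $N$ and $M$.*

Given $I$, the score takes finitely many values. The event $S\le0$ is therefore the event $\theta-S>0$ for a small $\theta>0$. So we may let a positive score stand for either move, depending on $I$. From now on it stands for the move into $\{y,z\}$.

*Example 1.*— KRR's naive and *ToP* strategies have order one, provided their guesses in unfamiliar situations and their tie-breaking ignore the observed choices. For *ToP*, the score is the difference between the payoffs predicted in the two subgames. Each prediction can be read from at most one example, which the context identifies. ||

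*Example 2.*— Let Player 1 value each move by a weighted sum of the payoffs that moves would have earned in the examples, with weights depending on $I$. Choosing the move of higher value has order one. This covers case-based reasoning, kernel regression, and best response to choice frequencies within fixed analogy classes. It also covers Rescorla–Wagner updating of both moves with any fixed cues, since the resulting values are affine in the payoffs. Logit noise can be supplied by $\xi$. ||

*Example 3.*— A *chain of length $r$* from $v$ to $v'$ consists of revealed choices $v=v_0\succ v_1\succ\dots\succ v_r=v'$ taken from $r$ distinct examples. The number of such chains is a score of order $r$. So is any polynomial of degree $r$ in scores of order one. ||

Definition 1 does not cover arbitrary nonlinear updating. In particular, our lower bounds are not claims about every rule that might be called reinforcement learning.

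### 2.2. Learning

As in KRR, learning must succeed against every ordering of Player 2.

**DEFINITION 2:** *The error of a strategy is its largest probability of a mistake over all orderings $\succ$. Let $e_r(N,M)$ be the smallest error of a strategy of order $r$, and let $M_r(N,\varepsilon)$ be the least $M$ with $e_r(N,M)\le\varepsilon$.*

The smallest error is attained, because strategies are mixtures of finitely many pure ones. By relabeling outcomes, it does not depend on $u_1$.

We first record that prediction is easy. All proofs are in the Appendices.

**PROPOSITION 1:** *For every $\succ$, comparing net counts predicts Player 2's choice from a uniformly drawn pair incorrectly with probability at most $4\sqrt{N/M}$. There is a strategy of order one for which the probability that $g$ is not interleaved and a mistake is made is at most $8\sqrt{N/M}$.*

The interleaved games change the rate. This is our main result.

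**PROPOSITION 2:** *For each $r\ge1$ there are positive constants $\varepsilon_r,c_r,C_r$ such that the following holds for each $\varepsilon\in(0,\varepsilon_r)$ and all $N$ sufficiently large given $r$ and $\varepsilon$.*

*1) If $r=1$, then*
$$c_1N^2\log(1/\varepsilon)\le M_1(N,\varepsilon)\le C_1N^2\log(1/\varepsilon).$$

*2) If $r\ge2$, then*
$$c_rN^{1+1/r}\varepsilon^{-(r-1)/(2r)}\le M_r(N,\varepsilon)\le C_rN^{1+1/r}\varepsilon^{-(r-1)/(2r)}.$$

The strategy that attains the bound in 2) is simple. It multiplies the difference of the counts of $w$ and $x$ by the difference of the counts of $y$ and $z$. When the counts are accurate, this product misleads only if both $x\succ w$ and $z\succ y$. The strategy therefore lets a chain of length $r$ establishing *either* relation veto the move. A mistake then requires two chains to be missing at once.

For the lower bound, give Player 2 random utilities. Suppose that no $r$ examples connect any two of $w,x,y,z$. The mean of the score, given the utilities of these four outcomes, is then a polynomial of bounded degree. Such a polynomial must misclassify the conjunction on a set of substantial measure. The main work is to show that the score falls on either side of its mean with a probability bounded below, whatever the weights and however large $N$ is.

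Proposition 2 fixes the order and then lowers $\varepsilon$. One can instead fix $\varepsilon$ and raise the order. Let $r(\varepsilon)$ be the least $r$ for which $M_r(N,\varepsilon)/N$ is bounded in $N$.

**PROPOSITION 3:** *There are absolute constants $c,C>0$ such that the following holds.*

*1) For all $r,N,M$, we have $e_r(N,M)\le32\cdot2^{-r/4}+8\sqrt{N/M}$.*

*2) If $r$ is fixed and $M\le N^{1+o(1)}$, then $\liminf_{N\to\infty}e_r(N,M)\ge(2r)^{-Cr}$.*

*3) For all sufficiently small $\varepsilon$,*
$$c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le r(\varepsilon)\le C\log(1/\varepsilon).$$

## 3. Implications for Experimental Design

KRR test for *ToP\** by asking whether subjects do better when the optimal move follows from a short chain of revealed choices. Their measure pools several kinds of game, which our results distinguish.

In a nested game, counting suffices once $M/N$ is large. It also suffices in an interleaved game in which one subgame has been seen. The observed choice can then veto the move while counts settle the other subgame, and this rule has order one. Success in these games is thus compatible with a purely additive rule.

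The separation arises in interleaved games in which neither subgame has been seen. This suggests reporting performance in those games separately. Our constants are small, however, and we draw no quantitative conclusion for the seven outcomes used in KRR's sessions.

## 4. Conclusions

When high accuracy is required and outcomes are many, the advantage of *ToP\** survives against every strategy of a given fixed order. It is smaller than the comparison with naive play suggests: a factor of $N^{1/r}$, for fixed $\varepsilon$, in place of $N^3$.

The results also help locate this advantage. A player who uses counts to form a definite prediction in each subgame, and then best responds, learns at the linear rate (Lemma 1). A player who merges the same evidence into a single score of fixed order cannot do so at every accuracy. It pays to decide what the opponent will do before deciding what to do oneself.

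# Appendices

Throughout, $Q=N(N-1)/2$. For $r\ge2$ we write
$$\tau=\left(N^{r+1}/M^r\right)^{1/(r-1)}.$$

## A. The Upper Bounds

Fix $\succ$. Let $\rho(v)\in\{1,\dots,N\}$ be the rank of $v$, with higher ranks preferred, and put $d(v,v')=(\rho(v)-\rho(v'))/N$. For a uniformly drawn pair, $|d|$ takes each value $k/N$, $k\ge1$, with probability at most $2/N$. Comparing sums with integrals gives, for $t>0$,
$$\Pr(|d|<t)\le2t,\qquad E\min\{1,t^2/d^2\}\le4t.\tag{1}$$

Let $D_v$ be the number of times $v$ was chosen, less the number of times it was rejected, in the left subgames of the examples. Put
$$\hat d(v,v')=\frac{N-1}{4M}(D_v-D_{v'}).$$
This is a score of order one, and $|\hat d|<N$. Call a pair *accurate* if $|\hat d-d|<|d|/2$. In that case $\hat d$ has the sign of $d$.

**LEMMA 1:** *A uniformly drawn pair, independent of the examples, is inaccurate with probability at most $4\sqrt{N/M}$.*

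*Proof.* One example contributes $(2\rho(v)-N-1)/Q$ to $D_v$ on average, so $E\hat d=d$. Its contribution to $D_v-D_{v'}$ has second moment $(2(N-2)+4)/Q=4/(N-1)$. Hence $\operatorname{Var}\hat d\le N/(4M)$. By Chebyshev's inequality, a given pair is inaccurate with probability at most $\min\{1,N/(Md^2)\}$. Now apply (1). ∎

Write $a=d(w,x)$ and $b=d(y,z)$, with estimates $\hat a$ and $\hat b$. Use the score $-1$ in dominant games and $\hat a$ in nested games. Both subgames of $g$ are accurate except with probability $8\sqrt{N/M}$, and these scores then make no mistake. This proves Proposition 1.

We next bound the probability that a chain is missing.

**LEMMA 2:** *Let $r\ge2$ and $4r\le M\le N^2$. Put $\ell=\lfloor M/(4r)\rfloor$ and $\Gamma=2(8r^2)^r$. If $d=d(v,v')>0$, then a given group of $r\ell$ examples contains no chain of length $r$ from $v$ to $v'$ with probability at most $\Gamma\tau/d$.*

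*Proof.* We may assume $d\ge8r^2\tau$. Since $M\le N^2$, we have $\tau\ge N/M$, and so $dN\ge r$. Among the $dN-1$ outcomes ranked between $v$ and $v'$, take $r-1$ consecutive blocks in descending order, each of size
$$n=\lfloor(dN-1)/(r-1)\rfloor\ge dN/(2r).$$

Split the group into $r$ batches of $\ell$ examples. Let $X$ count the $r$-tuples, with one example from each batch, whose left subgames are successively $\{v_0,v_1\},\dots,\{v_{r-1},v_r\}$. Here $v_0=v$, $v_r=v'$, and each other $v_i$ is in block $i$. Every such tuple gives a chain. With $p=\ell/Q\ge M/(4rN^2)$,
$$pn\ge\frac{d}{8r^2\tau}\ge1,\qquad EX=p^rn^{r-1}\ge\frac{(d/\tau)^{r-1}}{(8r^2)^r}.$$

Consider two tuples that share their examples in exactly the batches $J\subseteq\{1,\dots,r\}$. Let $\iota(J)$ be the number of interior vertices of the path that meet an edge indexed by $J$. The path of the first tuple fixes $\iota(J)$ interior vertices of the second. These pairs of tuples therefore contribute at most $(EX)^2p^{-|J|}n^{-\iota(J)}$ to $EX^2$.

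If $J$ is a proper subset, then $\iota(J)\ge|J|$. To see this, fix an edge outside $J$ and map each edge of $J$ to its endpoint nearer to that edge. The full set contributes $EX$, and the empty set at most $(EX)^2$. Hence
$$\Pr(X=0)\le\frac{\operatorname{Var}X}{(EX)^2}\le\frac{2^r}{pn}+\frac1{EX}\le\frac{\Gamma\tau}{d}.\qquad∎$$

**LEMMA 3:** *The following bounds hold.*

*1) $e_1(N,M)\le2\exp(-4M/N^2)$.*

*2) If $r\ge2$ and $4r\le M\le N^2$, then $e_r(N,M)\le96\,\Gamma^2\tau^2+8\sqrt{N/M}$.*

*3) For all $r$, $e_r(N,M)\le32\cdot2^{-r/4}+8\sqrt{N/M}$.*

*Proof.* 1) The *ToP* strategy of Example 1 errs only if a subgame of $g$ is unseen. A given pair is a subgame of a given example with probability $2/Q\ge4/N^2$.

In parts 2) and 3) we treat dominant and nested games as above, so only interleaved games need a score.

2) Let $W$ count the chains of length $r$ from $x$ to $w$ or from $z$ to $y$. The score
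$$S=\hat a\hat b-N^2W$$
has order $r$, and it is negative whenever $W\ge1$. Suppose both subgames are accurate. If $a,b>0$, then $W=0$ and $S>0$. If $ab<0$, then $S<0$. A mistake thus requires $a,b<0$ and $W=0$.

Take four disjoint groups of $r\ell$ examples and apply Lemma 2, using two groups for each subgame. Given a terminal game with $a,b<0$, the probability that $W=0$ is at most $f(a)f(b)$, where $f(t)=\min\{1,\Gamma^2\tau^2/t^2\}$. The joint law of the left and right subgames of $g$ has density at most $N(N-1)/((N-2)(N-3))\le6$ relative to two independent uniform pairs. By (1), $E[f(a)f(b)]\le6(4\Gamma\tau)^2$.

3) The bound is trivial for $r<4$. Otherwise let $k=\lfloor r/4\rfloor-1$ and $\pi(t)=\prod_{i=0}^k(t+2^{-i})^2$. Following Beigel, Reingold and Spielman (1995), take
$$S=\pi(\hat a)\pi(\hat b)-\pi(-\hat a)\pi(\hat b)-\pi(\hat a)\pi(-\hat b).$$
Its order is at most $4(k+1)\le r$.

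For $t\le0$ we have $\pi(-t)\ge\pi(t)\ge0$. So $S\le0$ if $\hat a\le0$ or $\hat b\le0$. For $t\in[2^{-k},2]$, some $i\in\{0,\dots,k\}$ has $2^{-i}\le t\le2^{1-i}$, whence $\pi(-t)\le\pi(t)/9$. So $S>0$ if $\hat a,\hat b\in[2^{-k},2]$.

There is therefore no mistake when both subgames are accurate and $|a|,|b|\ge2^{1-k}$. By (1), the last condition fails with probability at most $2^{3-k}\le32\cdot2^{-r/4}$. ∎

## B. The Lower Bounds

Let $(U_v)_{v\in Z}$ be independent and uniform on $[0,1]$. Call $w,x,y,z$ the *roots*. Fix a graph $H$ on $Z$ and an integer $s\ge2$.

A *pattern* is a product $\prod\mathbf 1\{U_v>U_{v'}\}$ over a set of at most $s$ edges of $H$, each given an orientation. It is *separated* if no connected component of this edge set contains two roots. The central step is the following result, whose bounds do not depend on $N$ or on the coefficients.

**LEMMA 4:** *There is an absolute constant $C$ such that the following holds. Let $S$ be a linear combination of separated patterns, and let*
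$$\eta=\Pr\big(\mathbf 1\{S>0\}\ne\mathbf 1\{U_w>U_x\text{ and }U_y>U_z\}\big).$$

*1) In all cases, $\eta\ge\exp(-Cs^2)$.*

*2) If every two roots are at distance more than $s(2s+1)$ in $H$, then $\eta\ge s^{-Cs}$.*

We use two classical inequalities.

**THEOREM 1** (A. A. Markov): *A real polynomial $f$ of degree at most $k$ satisfies $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$.*

**THEOREM 2** (Bonami; see O'Donnell, 2014, Chapter 9): *A real polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $Ef^4\le9^k(Ef^2)^2$.*

The proof of Lemma 4 rests on three claims.

**CLAIM 1:** *Condition a pattern on some of the $U_v$. The result is a polynomial of degree at most $2s$ on any region where the conditioned variables within each component have a fixed order. Moreover, $F=E[S\mid U_w,U_x,U_y,U_z]$ is a single polynomial on $[0,1]^4$, of degree at most $s$.*

*Proof.* The conditional expectation factors over components. Consider a component with $n$ unconditioned vertices and conditioned values $t_1<\dots<t_j$. Put $t_0=0$ and $t_{j+1}=1$. Its factor is a sum, over the compatible linear orders of its vertices, of terms
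$$\prod_{i=0}^j\frac{(t_{i+1}-t_i)^{n_i}}{n_i!},\qquad\sum_in_i=n.$$
Which terms occur depends only on the order of the conditioned vertices of that component. A pattern has at most $2s$ vertices, so the first statement follows.

Now condition only on the roots. Each component of a separated pattern has at most one conditioned vertex, so no order needs to be fixed. A component without a root contributes a constant. In a component with a root, $n$ is at most the number of edges. ∎

The next claim finds a scale at which one monomial outweighs all the others. This device is familiar from the theory of amoebas (Purbhoo, 2008). Put $\delta=e^{-24s}/10$.

**CLAIM 2:** *Let $P(a,b)$ be a real polynomial of degree at most $s$. The set of points with $\delta\le|a|,|b|\le1/10$ at which $\mathbf 1\{P>0\}\ne\mathbf 1\{a>0\text{ and }b>0\}$ has area at least $\delta^2$.*

*Proof.* This is clear if $P=0$. Otherwise write $P=\sum c_{ij}a^ib^j$ and define
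$$\Phi(\alpha,\beta)=\max_{c_{ij}\ne0}\big(\log|c_{ij}|+i\alpha+j\beta\big).$$
In each variable, $\Phi$ is convex and piecewise linear with slopes in $\{0,\dots,s\}$. It thus has at most $s$ kinks on each horizontal or vertical line.

Call $(\alpha,\beta)$ *good* if it is at distance more than $3$ from every kink on the two such lines through it. The square $[\log\delta,\log(1/10)]^2$ has side $24s$, and the kinks on a line exclude a length of at most $6s$. So good points fill at least half of the square, and have area at least $1$.

At a good point let $i_0$ and $j_0$ be the horizontal and vertical slopes. Comparing the term $(i,j)$ with $\Phi$ at $(\alpha\pm3,\beta)$ and $(\alpha,\beta\pm3)$ gives
$$\log|c_{ij}|+i\alpha+j\beta\le\Phi(\alpha,\beta)-3\max\{|i-i_0|,|j-j_0|\}.$$
The maximum is therefore attained by $(i_0,j_0)$. Since $\sum_{k\ge1}8ke^{-3k}<1$, this monomial determines the sign of $P$ at all four points $(\pm e^\alpha,\pm e^\beta)$.

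A monomial is positive at an even number of these four points, while the conjunction holds at exactly one. So at least one of them is misclassified. Finally, the map $(\alpha,\beta)\mapsto(e^\alpha,e^\beta)$ has Jacobian at least $\delta^2$ on the square. ∎

It remains to pass from the mean $F$ to the score itself.

**CLAIM 3:** *Fix values of the roots in $[1/10,9/10]$, any two at least $\delta$ apart. Put $\gamma=\delta$ in case 1) of Lemma 4, and $\gamma=1/10$ in case 2). Conditional on these values, each of the events $S\ge F$ and $S\le F$ has probability at least $(\gamma/s)^{C's}$, where $C'$ is an absolute constant.*

*Proof.* All expectations here are conditional on the roots. For a set $A$ of non-roots, define the Hoeffding component
$$X_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}E[S\mid(U_v)_{v\in B}].$$
Then $X=S-F$ equals $\sum_{A\ne\emptyset}X_A$. Each $X_A$ has mean zero in each of its variables separately, so the components are orthogonal. Also $X_A=0$ for $|A|>2s$, since no pattern involves more than $2s$ variables.

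*Step 1: Each component is a polynomial on large convex cells.* Fix $A$ with $1\le n=|A|\le2s$. Among the elements of $A$ and the roots, join any two whose distance in $H$ is at most $s$. Call the connected components of the resulting graph *clusters*.

In case 2), no cluster contains two roots. Otherwise some two roots would be joined through elements of $A$ alone in at most $2s+1$ steps, and their distance in $H$ would be at most $s(2s+1)$. In both cases, then, the roots of any one cluster cut $[0,1]$ into intervals of length at least $\gamma$.

A *cell* is a nonempty subset of $(0,1)^A$ obtained by fixing the strict order of the values within every cluster. Cells are convex and cover the cube up to a null set. Each is a product of ordered simplices in intervals of length at least $\gamma$, so its volume is at least $\gamma^n/n!$.

Two vertices in one component of a pattern are within distance $s$ in $H$. The elements of $A$ and the root in that component, if any, thus lie in one cluster. By Claim 1, $X_A$ is a polynomial of degree at most $2s$ on each cell.

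*Step 2: No component has a narrow peak.* Let $\lambda_A$ be the essential supremum of $|X_A|$. The polynomial of some cell attains this absolute value at a point $u$ of the closure of that cell.

Apply Theorem 1 along segments from $u$. It gives $|X_A|\ge\lambda_A/2$ on the copy of the cell shrunk toward $u$ by the factor $1/(16s^2)$. This copy has volume at least $(\gamma/(32s^3))^{2s}$. Hence
$$\lambda_A^2\le\Lambda\,EX_A^2,\qquad\text{where }\Lambda=4(32s^3/\gamma)^{2s}.\tag{2}$$

*Step 3: The fourth moment.* For each non-root $v$, let $\zeta_v=\sigma_v+\sigma'_v+\sigma_v\sigma'_v$, where all the $\sigma_v,\sigma'_v$ are independent uniform signs. The first four moments of $\zeta_v$ are $0,3,6,21$. Put
$$Y=\sum_{A\ne\emptyset}\lambda_A\prod_{v\in A}\zeta_v.$$

Expand $EX^4$ and $EY^4$ over quadruples $(A_1,\dots,A_4)$. If some vertex lies in exactly one $A_i$, the term vanishes in both expansions. Otherwise the term of $EX^4$ is at most $\prod_i\lambda_{A_i}$, and the term of $EY^4$ is at least this. So $EX^4\le EY^4$.

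The polynomial $Y$ has degree at most $4s$ in the signs, and $EY^2\le3^{2s}\sum\lambda_A^2$. Theorem 2, (2) and orthogonality give
$$EX^4\le\Lambda'(EX^2)^2,\qquad\text{where }\Lambda'=9^{6s}\Lambda^2.$$

*Step 4: Both signs occur.* If $EX^2=0$ there is nothing to prove. Otherwise Hölder's inequality gives
$$E|X|\ge\frac{(EX^2)^{3/2}}{(EX^4)^{1/2}}\ge\left(\frac{EX^2}{\Lambda'}\right)^{1/2}.$$
Since $EX=0$, we also have $\tfrac12E|X|=E[X\mathbf 1\{X>0\}]\le(EX^2\Pr(X>0))^{1/2}$. Thus $\Pr(X>0)\ge1/(4\Lambda')\ge(\gamma/s)^{C's}$. The same applies to $-X$. ∎

*Proof of Lemma 4.* For each $U_x\in[0.2,0.3]$ and $U_z\in[0.7,0.8]$, apply Claim 2 to
$$P(a,b)=F(U_x+a,\,U_x,\,U_z+b,\,U_z).$$
We obtain a set of root values, of probability at least $\delta^2/100$, on which $\mathbf 1\{F>0\}$ disagrees with the conjunction. These values satisfy the hypothesis of Claim 3.

If $F>0$, then $S\ge F$ implies $S>0$. If $F\le0$, then $S\le F$ implies $S\le0$. Hence $\eta\ge(\delta^2/100)(\gamma/s)^{C's}$. The two values of $\gamma$ give the two bounds. ∎

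We now return to the game.

**LEMMA 5:** *There are constants $\kappa_r>0$, depending only on $r$, and an absolute constant $C''$, such that the following holds.*

*1) If $N\ge10$, then $e_1(N,M)\ge\frac1{432}\left(1-\frac{72}{N(N-1)}\right)^M$.*

*2) If $r\ge2$ and $M\le N^2/(64r)$, then $e_r(N,M)\ge\kappa_r\min\{1,\tau^2\}$.*

*3) If $r$ is fixed and $M\le N^{1+o(1)}$, then $\liminf_{N\to\infty} e_r(N,M)\ge(2r)^{-C''r}$.*

*Proof.* Let Player 2 rank outcomes by the utilities $U_v$, drawn independently of the context. The error of a strategy is at least its average probability of a mistake under this prior. We fix an interleaved terminal game, at the cost of a factor $1/3$.

A given example contains two given outcomes with probability $12/(N(N-1))$. Put
$$q=\frac{12M}{N(N-1)}\le\frac{16M}{N^2}.$$
Distinct outcomes $v_0,\dots,v_j$ form a *link of length $j$* if there are $j$ distinct examples of which the $i$-th contains $v_{i-1}$ and $v_i$. A given sequence forms a link with probability at most $q^j$. If the subgames of $j$ examples contain a path between two outcomes, then removing shortcuts gives a link between them of length at most $j$, using only outcomes on that path.

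1) With probability at least $(1-72/(N(N-1)))^M$, no example contains two roots. Fix such a context and the utilities of all non-roots. The score then has the form
$$f_w(U_w)+f_x(U_x)+f_y(U_y)+f_z(U_z).$$

Generate $(U_w,U_x)$ by sorting four independent uniform variables as $\alpha_1<\dots<\alpha_4$ and choosing one of the 12 ordered pairs of distinct values at random. Generate $(U_y,U_z)$ independently from $\beta_1<\dots<\beta_4$ in the same way. Among the 144 equally likely configurations, the conjunction holds at
$$(\alpha_2,\alpha_1,\beta_2,\beta_1)\quad\text{and}\quad(\alpha_4,\alpha_3,\beta_4,\beta_3),$$
and fails at
$$(\alpha_4,\alpha_1,\beta_2,\beta_3)\quad\text{and}\quad(\alpha_2,\alpha_3,\beta_4,\beta_1).$$
The first two scores have the same sum as the last two. So at least one of these four configurations yields a mistake, and the conditional probability of a mistake is at least $1/144$.

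2) We apply Lemma 4 inside short intervals of utility. Let $K=1+\lceil2048/\tau\rceil$, and write $KU_v=k_v+V_v$ with $k_v\in\{0,\dots,K-1\}$ and $V_v\in[0,1)$. Call $k_v$ the *bin* of $v$. The $V_v$ are independent and uniform, and independent of the bins.

The event $k_w=k_x\ne k_y=k_z$ has probability $(K-1)/K^3\ge1/(2K^2)$. Condition on it. The probability of a link of length at most $r$ from $w$ to $x$ lying wholly in their bin is at most
$$\sum_{j=1}^rq^j(N/K)^{j-1}.$$
The first term is $q\le1/(4r)$. The last is at most $16^r/(\tau K)^{r-1}\le16/128^{r-1}\le1/(4r)$. The terms are geometric, so the sum is at most $1/4$. The same holds for $y$ and $z$. With conditional probability at least $1/2$, neither link exists.

Fix such a context and such bins. A comparison between different bins is now a constant, and a comparison within a bin is decided by the $V_v$. Each $\varphi_T$ is thus a function of at most $2r$ within-bin comparisons. It is therefore a linear combination of patterns in the $V_v$, with $s=2r$.

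These patterns are separated. Their paths stay within one bin, so they cannot join $\{w,x\}$ to $\{y,z\}$. A path from $w$ to $x$, or from $y$ to $z$, would give one of the excluded links.

The move into $\{y,z\}$ is optimal exactly when $V_w>V_x$ and $V_y>V_z$. Part 1) of Lemma 4 now gives
$$e_r(N,M)\ge\frac13\cdot\frac1{2K^2}\cdot\frac12\cdot\exp(-4Cr^2).$$
Since $K\le2050/\min\{1,\tau\}$, the bound follows.

3) Let $s=2r$, and let $H$ be the graph whose edges are the subgames of the examples. The probability that some two roots are within distance $s(2s+1)$ in $H$ is at most
$$6\sum_{j=1}^{s(2s+1)}q^jN^{j-1}\le N^{-1+o(1)}.$$
Outside this event, the score is a linear combination of separated patterns, and part 2) of Lemma 4 applies. So $e_r(N,M)\ge(1-o(1))s^{-Cs}/3$. ∎

## C. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $r=1$. By Lemma 3, $M=\lceil(N^2/4)\log(2/\varepsilon)\rceil$ examples suffice. For large $N$, Lemma 5 gives $e_1(N,M)\ge\exp(-80M/N^2)/432$ for every $M$. So $M_1(N,\varepsilon)\ge(N^2/160)\log(1/\varepsilon)$ whenever $\varepsilon<432^{-2}$.

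Let $r\ge2$ and $\varepsilon<\kappa_r$. Write $M=tN^{1+1/r}\varepsilon^{-(r-1)/(2r)}$, so that $\tau^2=t^{-2r/(r-1)}\varepsilon$.

Take $t$ to be a large constant depending only on $r$, rounding $M$ up. Then $96\,\Gamma^2\tau^2\le\varepsilon/2$. For large $N$ we also have $4r\le M\le N^2$ and $8\sqrt{N/M}\le\varepsilon/2$. Lemma 3 gives the upper bound.

If instead $t$ is at most a small enough constant depending only on $r$, then $\kappa_r\min\{1,\tau^2\}>\varepsilon$. For large $N$, every such $M$ is at most $N^2/(64r)$. Lemma 5 gives the lower bound. ∎

*Proof of Proposition 3.* Parts 1) and 2) are the third parts of Lemmas 3 and 5.

By part 1), order $\lceil4\log_2(64/\varepsilon)\rceil$ and $\lceil256N/\varepsilon^2\rceil$ examples give error at most $\varepsilon$. Conversely, if $M_r(N,\varepsilon)/N$ is bounded, part 2) gives $(2r)^{-C''r}\le\varepsilon$. Thus $C''r\log(2r)\ge\log(1/\varepsilon)$, which yields the lower bound in part 3) for small $\varepsilon$. ∎
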